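# Approximate norm descent methods with active constraints: sharp conditions for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study PAND-SR, the projected spectral residual method of Morini, Porcelli and Toint for convex-constrained nonlinear systems. Its guarantees of reaching a solution assume that the projection eventually stops acting, and we ask what remains without this assumption. Let the Jacobian at a solution be symmetric positive definite, with eigenvalues $\mu_1\le\dots\le\mu_n$, and let the linesearch parameter $\alpha$ be small. We prove that local convergence holds for every closed convex set containing the solution and every admissible nonmonotonicity sequence if and only if
$$(\mu_i-\mu_1)(\mu_n-\mu_i)<4\mu_i\sqrt{\mu_1\mu_n},\qquad i=1,\dots,n.$$
For linear systems the convergence is then global, and the critical condition number is $17+12\sqrt2\approx33.97$. At this value the method can fail, in exact arithmetic, even with its published parameters, one bound constraint and an interior solution. For nonlinear systems with symmetric positive definite Jacobians and small $\alpha$, we prove global convergence when the ratio of the spectral bounds is below $3+2\sqrt2$. This constant is optimal if all steplength safeguards are allowed. Finally, a change of merit function removes both thresholds for strongly monotone Lipschitz systems.

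**Keywords:** nonlinear systems of equations, convex constraints, spectral residual methods, convergence theory.

**AMS Subject Classification:** 65H10, 65F10, 90C56.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and let $\Omega\subseteq\mathbb R^n$ be closed and convex. We consider the problem
$$F(x)=0,\qquad x\in\Omega. \tag{1}$$
Spectral residual methods [9] search along $\pm F(x)$ with the Barzilai–Borwein steplength [2], so they need neither derivatives nor linear solves. La Cruz [8] extended them to (1) by projecting onto $\Omega$. Morini, Porcelli and Toint [13] combined projected steps with a linesearch on $\|F\|$ inspired by Li and Fukushima [10]. The spectral residual version of their method is called PAND-SR.

The iterates of PAND-SR converge [13, Theorem 4.3], but the limit need not solve (1). Theorem 5.2 of [13] shows that it does if the symmetric part of the Jacobian is definite at the limit, with condition number below roughly $1/\alpha$; in practice $\alpha=10^{-4}$. That theorem also assumes that the steps are eventually unaffected by the projection. So does [13, Theorem 5.3], while [13, Theorem 5.4] assumes an interior limit. Quasi-Newton variants are studied in [11], and the later analyses of spectral residual steps in [12, 14] concern unconstrained systems. Hyperplane projection methods [15, 17] handle monotone systems, but they rely on the distance to the solution rather than on descent of $\|F\|$. To our knowledge, no condition on the problem alone was known to make PAND-SR succeed on every convex set containing a solution.

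Our question is therefore the following: *for which systems can the constraints never stop the method?* Some caution is suggested by earlier work. Projecting a scaled gradient step may destroy descent [3], and projected Barzilai–Borwein steps without a linesearch may cycle [6]. Problem (1), however, has a special feature: its solution is also an unconstrained minimizer of $\|F\|$. This limits how strongly the constraints can oppose the residual.

For symmetric positive definite Jacobians the question has an exact answer. Given such a matrix $A$, with eigenvalues $\mu_1\le\dots\le\mu_n$ and condition number $\kappa=\mu_n/\mu_1$, define
$$\Delta(A)=\max_{1\le i\le n}\frac{(\mu_i-\mu_1)(\mu_n-\mu_i)}{\mu_i\sqrt{\mu_1\mu_n}}. \tag{2}$$
If $\Delta(A)<4$ and $\alpha$ is small, the method converges on every convex set containing the solution. The convergence is global for linear systems with matrix $A$, and local for nonlinear systems with Jacobian $A$ at the solution. If $\Delta(A)\ge4$, a single half-space can stop it, provided little nonmonotonicity is allowed.

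One has $\Delta(A)\le\sqrt\kappa+1/\sqrt\kappa-2$, with equality when $\sqrt{\mu_1\mu_n}$ is an eigenvalue. The critical condition number is thus $(1+\sqrt2)^4=17+12\sqrt2$. With the parameters of [13], we prove convergence on feasible linear systems with $\kappa\le33.8$ and $\|A\|\ge10^{-30}$, and we construct a failure with $\kappa=34$. Hence the hypothesis on the steps cannot be dropped from [13, Theorem 5.2].

Section 2 recalls the algorithm and gives an example. Section 3 contains the convergence results, including a global one for nonlinear systems, and Section 4 shows in what sense they are sharp. Section 5 modifies the linesearch so that the thresholds disappear. Conclusions are drawn in Section 6.

### 1.1 Notations

The norm $\|\cdot\|$ is Euclidean, $\mathcal B(x,r)$ is a closed ball, $(x)_i$ is the $i$th component of $x$, and $J$ is the Jacobian of $F$. We write $F_k=F(x_k)$. The projection onto $\Omega$ is $P$, and
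$$N(x)=\{\nu:\ \nu^T(z-x)\le0\ \text{ for all }z\in\Omega\}$$
is the normal cone at $x\in\Omega$. Arithmetic is exact, and R-linear convergence includes finite termination at a solution.

## 2 Preliminaries

The following assumption is in force throughout.

**Assumption 2.1** *Problem (1) has a solution $\bar x$, and $\{\eta_k\}$ is a positive sequence with $\sum_{k\ge0}\eta_k\le\eta<\infty$.*

We now restate [13, Algorithm 3.1] with the spectral choice of the step.

---

**Algorithm 2.1: The PAND-SR algorithm**

Given $x_0\in\Omega$, $\alpha,\sigma\in(0,1)$, $0<\beta_{\min}<\beta_{\max}<\infty$, $\beta_0\in[\beta_{\min},\beta_{\max}]$ and $\{\eta_k\}$.

For $k=0,1,2,\dots$ do

1. If $\|F_k\|=0$, stop.
2. For $\lambda=1,\sigma,\sigma^2,\dots$, form the trial points $P(x_k-\lambda\beta_kF_k)$ and $P(x_k+\lambda\beta_kF_k)$. Test each trial point $z$, in this order, for
$$\|F(z)\|\le(1-\alpha(1+\lambda))\|F_k\|. \tag{3}$$
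If both fail, test those different from $x_k$, in the same order, for
$$\|F(z)\|\le(1+\eta_k-\alpha\lambda)\|F_k\|. \tag{4}$$
At the first success set $x_{k+1}=z$, $\lambda_k=\lambda$ and go to Step 3.
3. Compute $b_k=(x_{k+1}-x_k)^T(F_{k+1}-F_k)/\|x_{k+1}-x_k\|^2$. If $|1/b_k|\in[\beta_{\min},\beta_{\max}]$, set $\beta_{k+1}=1/b_k$. Otherwise let $\beta_{k+1}$ be the endpoint of this interval nearest to $|1/b_k|$.

---

The *published parameters* [13, §6.2] are $\alpha=10^{-4}$, $\sigma=1/2$, $\beta_0=1$, $\beta_{\min}=10^{-30}$, $\beta_{\max}=10^{30}$ and $\eta_k=0.99^k(100+\|F_0\|^2)$.

Since (3) implies (4), every iteration satisfies (4). Together with the nonexpansiveness of $P$, this gives
$$\|F_k\|\le e^\eta\|F_0\|,\qquad \|z-x_k\|\le\lambda\beta_{\max}\|F_k\| \tag{5}$$
for every trial point $z$. If $F$ is $L$-Lipschitz on $\Omega$, then $|b_k|\le L$, so
$$|\beta_k|\ge\underline\beta\stackrel{\rm def}{=}\min\{\beta_{\max},1/L\},\qquad k\ge1. \tag{6}$$

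The algorithm commutes with translations and orthogonal changes of variables. For fixed $\{\eta_k\}$ and $c>0$ it also has two scaling properties.

- Multiplying $F$ by $c$ and dividing $\beta_0,\beta_{\min},\beta_{\max}$ by $c$ leaves the iterates unchanged.
- Replacing $F,\Omega,x_0$ by $cF(\cdot/c),c\Omega,cx_0$ multiplies the iterates by $c$.

The difficulty caused by the constraints is visible in the system
$$F(x)=\begin{pmatrix}21&-2&-6\\-2&1&1\\-6&1&2\end{pmatrix}x+\begin{pmatrix}1\\1\\0\end{pmatrix},\qquad \Omega=\{x:(x)_1\ge0\}.$$
The matrix is positive definite, with eigenvalues $1$ and $(23\pm5\sqrt{21})/2$. The solution $(1,-4,5)^T$ is interior. Yet at $x=0$, where $\|F\|^2=2$, we have for all $t>0$
$$\|F(P(-tF(0)))\|^2=2+2t+6t^2,\qquad \|F(P(tF(0)))\|^2=2+36t+387t^2 .$$
No projected residual step, of either sign or any length, reduces $\|F\|$.

## 3 Convergence with active constraints

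In this section nothing is assumed about the steps actually taken or the location of the limit. We proceed as follows.

- We reduce R-linear convergence to one inequality for projected steps.
- We prove this inequality near a linear map with $\Delta(A)<4$.
- We prove it for a class of nonlinear, possibly nonsmooth, maps.

### 3.1 Analysis of the projected step

For $x\in\Omega$ and $\tau>0$, set
$$u=-F(x),\quad e=\bar x-x,\quad x^\tau=P(x+\tau u),\quad d=\frac{x^\tau-x}{\tau},\quad \nu=u-d,\quad y=\frac{F(x^\tau)-F(x)}{\tau}.$$
Thus $d$ is the part of $u$ that survives the projection, and $\nu$ is the part that is blocked. Since $\tau\nu=x+\tau u-x^\tau$, we have $\nu\in N(x^\tau)$. Testing this inclusion with $x$ and with $\bar x$ gives
$$\nu^Td\ge0,\qquad \nu^Te\le\tau\,\nu^Td. \tag{7}$$
In particular $\|d\|\le\|u\|$ and $\|\nu\|\le\|u\|$. The second inequality in (7) is where the feasibility of the solution enters.

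**Lemma 3.1** *Let $F$ be $L$-Lipschitz on $\Omega$. Suppose that, for some $\gamma,\bar\tau>0$,*
$$u^Ty\ge\gamma\|u\|^2\qquad\text{for all }x\in\Omega,\ \tau\in(0,\bar\tau], \tag{8}$$
*and that $\alpha<\gamma\underline\beta$. Then Algorithm 2.1 is well defined, and*
$$\|F_k\|\le\exp\big(\eta-\alpha\underline\lambda(k-1)\big)\|F_0\|,\qquad k\ge1,$$
*where*
$$\underline\lambda=\min\Big\{1,\frac{\sigma\tau_*}{\sup_{j\ge1}|\beta_j|}\Big\}>0,\qquad \tau_*=\min\Big\{\bar\tau,\frac{2(\gamma-\alpha/\underline\beta)}{L^2}\Big\}.$$

**Proof.** We have $\|F(x^\tau)\|=\|u-\tau y\|$ and $\|y\|\le L\|u\|$. By (8) and $\sqrt{1+z}\le1+z/2$,
$$\|F(x^\tau)\|\le\big(1-\gamma\tau+\tfrac12L^2\tau^2\big)\|F(x)\|,\qquad 0<\tau\le\bar\tau. \tag{9}$$
One of the two trial points in Step 2 is $x_k^\tau$ with $\tau=\lambda|\beta_k|$.

For $k=0$ and small $\lambda$, this point strictly reduces $\|F\|$ and $\alpha\lambda\le\eta_0$. So Step 2 terminates.

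For $k\ge1$, (6) gives $\lambda\le\tau/\underline\beta$. If $\tau\le\tau_*$, then (9) yields $\|F(x_k^\tau)\|\le(1-\alpha\lambda)\|F_k\|$. Hence $x_k^\tau$ differs from $x_k$ and satisfies (4). Therefore $\lambda_k\ge\underline\lambda$, and the bound follows by multiplying the inequalities (4). □

### 3.2 Symmetric positive definite Jacobians

For a linear system with matrix $A$ we have $y=Ad$ and $e=A^{-1}u$. Thus (8) involves $A$ while (7) involves $A^{-1}$. We combine them through $A+A^{-1}$, the matrix that also appears in the usual proof of the Kantorovich inequality.

**Theorem 3.2** *Let $A$ be symmetric positive definite with $\Delta(A)<4$, and let*
$$\alpha<\min\{1,\beta_{\max}\mu_n\}\,\frac{4-\Delta(A)}{4(1+\kappa)}. \tag{10}$$
*There is $\epsilon>0$, depending only on $A$, $\alpha$ and $\beta_{\max}$, with the following property. If $x\mapsto F(x)-Ax$ is $\epsilon$-Lipschitz on $\Omega$, then $\{x_k\}$ converges R-linearly to $\bar x$ from every $x_0\in\Omega$. In particular, this holds for $F(x)=A(x-\bar x)$ and every closed convex set $\Omega$ containing $\bar x$.*

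**Proof.** By scaling, assume that $\mu_n=s$ and $\mu_1=1/s$, where $s=\sqrt\kappa$. Write $\Delta=\Delta(A)$ and $m=s+1/s$. The $i$th quotient in (2) then equals
$$m-(\mu_i+1/\mu_i). \tag{11}$$
Hence the spectrum of $M=A+A^{-1}$ lies in $[m-\Delta,m]$, and $m-\Delta\ge2$. With $c=m-\Delta/2$ we obtain $c\ge2$ and $\|M-cI\|\le\Delta/2$.

Let $E=d^TAd+\nu^TA^{-1}\nu$. Since $M$ commutes with $A^{1/2}$,
$$|\nu^T(M-cI)d|\le\frac\Delta2\,\|A^{-1/2}\nu\|\,\|A^{1/2}d\|\le\frac\Delta4E.$$
In an orthonormal eigenbasis of $A$, the Cauchy–Schwarz inequality gives
$$((d)_i+(\nu)_i)^2\le(\mu_i^{-1}+\mu_i)\big(\mu_i(d)_i^2+\mu_i^{-1}(\nu)_i^2\big).$$
Summing over $i$, we get $\|u\|^2\le mE$. Using $u=d+\nu$ and $\nu^Td\ge0$, we conclude that
$$u^TAd+\nu^TA^{-1}u=E+\nu^TMd\ \ge\ \gamma_0\|u\|^2+2\nu^Td,\qquad\gamma_0=\frac{4-\Delta}{4m}. \tag{12}$$

Now let $\epsilon<\mu_1/2$. We have $\|u-Ae\|\le\epsilon\|e\|$, and therefore $\|e\|\le2\|u\|/\mu_1$. Consequently
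$$\|e-A^{-1}u\|\le2\epsilon\|u\|/\mu_1^2,\qquad \|y-Ad\|\le\epsilon\|u\|.$$
For $\tau\le2$, (7) gives $\nu^TA^{-1}u\le2\nu^Td+2\epsilon\|u\|^2/\mu_1^2$. Substituting in (12), we obtain (8) with
$$\bar\tau=2,\qquad \gamma=\gamma_0-\epsilon(1+2/\mu_1^2).$$
We may take $L=s+\epsilon$. Condition (10) reads $\alpha<\gamma_0\min\{\beta_{\max},1/s\}$, so $\alpha<\gamma\underline\beta$ for small $\epsilon$. Lemma 3.1 and the bound $\|x_k-\bar x\|\le2\|F_k\|/\mu_1$ complete the proof. □

By (11), $\Delta(A)\le\sqrt\kappa+1/\sqrt\kappa-2$, which is less than $4$ exactly when $\kappa<17+12\sqrt2$. For the published parameters, (10) holds whenever $\kappa\le33.8$ and $\mu_n\ge10^{-30}$. The criterion also covers some arbitrarily ill-conditioned matrices. For instance, $\Delta(A)=0$ if $A$ has at most two distinct eigenvalues, and so whenever $n=2$.

**Corollary 3.3** *Let $F$ be continuously differentiable near $\bar x$. Suppose that $A=J(\bar x)$ is symmetric positive definite and satisfies (10). Then $\{x_k\}$ converges R-linearly to $\bar x$ from every $x_0\in\Omega$ close enough to $\bar x$.*

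**Proof.** Take $\epsilon<\mu_1/2$ as in Theorem 3.2, and a ball $\mathcal B$ centered at $\bar x$ on which $F(x)-Ax$ is $\epsilon$-Lipschitz. If $x_k\in\mathcal B$, then (5) shows that all trial points lie within distance $(2/\mu_1+\beta_{\max})e^\eta\|F_0\|$ of $\bar x$. For $x_0$ close to $\bar x$, induction keeps all iterates and trial points in $\mathcal B$. The preceding proofs use $F$ only at these points and at $\bar x$. □

### 3.3 General nonlinear systems

Far from the solution, the vectors $e$ and $y$ are no longer governed by the same matrix. We use the following assumption, which requires neither symmetry nor differentiability.

**Assumption 3.1** *For some $c>0$ and $\rho\in[0,1)$, the map $x\mapsto x-F(x)/c$ is $\rho$-Lipschitz on $\Omega$.*

**Theorem 3.4** *Let Assumption 3.1 hold with $\rho<1/\sqrt2$. Set $\omega=\sqrt{1-\rho^2}$ and $L=c(1+\rho)$. If $\alpha<c\,\omega(\omega-\rho)\underline\beta$, then $\{x_k\}$ converges R-linearly to $\bar x$ from every $x_0\in\Omega$.*

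**Proof.** By scaling, let $c=1$. Then $\|u-e\|\le\rho\|e\|$ and $\|y-d\|\le\rho\|d\|$. Squaring the first inequality and using (7), we obtain
$$\|u\|^2\le2d^Te-\omega^2\|e\|^2+2\nu^Te\le\frac{\|d\|^2}{\omega^2}+2\tau\nu^Td.$$
For $\tau\le1/2$ this gives $\omega^2\|u\|^2\le\|d\|^2+\nu^Td=u^Td$. Also $\|d\|^2\le u^Td$. Multiplying these two bounds yields $\omega\|u\|\|d\|\le u^Td$. Since $\rho<\omega$,
$$u^Ty\ge u^Td-\rho\|u\|\|d\|\ge\Big(1-\frac\rho\omega\Big)u^Td\ge\omega(\omega-\rho)\|u\|^2.$$
The claim follows from Lemma 3.1 and $\|e\|\le\|u\|/(1-\rho)$. □

Suppose that $J(x)$ is symmetric with spectrum in $[\mu,L]$, $\mu>0$, for all $x\in\Omega$. Then Assumption 3.1 holds with $c=(L+\mu)/2$ and $\rho=(L-\mu)/(L+\mu)$. The condition $\rho<1/\sqrt2$ becomes
$$L/\mu<3+2\sqrt2,$$
and this constant is the square root of the linear threshold. Geometrically, the projection and the Jacobian can each turn a vector by the operator angle $\arcsin\rho$ of [7]. Descent survives as long as the two turns add up to less than a right angle.

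## 4 Failure of the convergence of $\{\|F_k\|\}$ to zero

An example such as that of Section 2 does not by itself prove failure. Condition (4) allows uphill steps, and the iterates may leave the boundary and come back. The next lemma shows that these moves do not help once the remaining $\eta_k$ are small.

**Lemma 4.1** *Let $\Omega=\{x:h^T(x-x^\dagger)\le0\}$ and $F^0(x)=-u+A(x-x^\dagger)$, with $A$ symmetric positive definite. Let $d$ be the orthogonal projection of $u$ onto $h^\perp$, and suppose that*
$$h^Tu>0,\qquad \beta_{\max}\,u^TAd<\alpha\|u\|^2. \tag{13}$$
*There is $\delta>0$, depending only on $A,h,u/\|u\|,\alpha,\beta_{\max}$, with the following property. Let $F=F^0+R$, where $\|R(x^\dagger)\|\le\delta\|u\|$ and $R$ is $\delta$-Lipschitz on $\mathcal B(x^\dagger,3\beta_{\max}\|u\|)$. If, for some $K$,*
$$\|x_K-x^\dagger\|\le\delta\|u\|,\qquad\sum_{k\ge K}\eta_k\le\delta,$$
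*then $\|F_k\|\ge\|u\|/2$ for all $k\ge K$.*

**Proof.** We may assume that $K=0$, $x^\dagger=0$, $\|u\|=\|h\|=1$ and $\delta\le1$. Below, $C$ denotes constants depending only on the listed data.

Put $\theta=h^Tu$ and $q=u^TAu/\theta>0$. Define
$$\Phi(x)=-u^TF(x)+q\,h^Tx=1+w^Tx-u^TR(x),\qquad w=qh-Au.$$
Then $\Phi\le\|F\|$ on $\Omega$. Moreover $w^Tu=0$ and $w^Td=-u^TAd$. Since $u=d+\theta h$, it follows that $w^Th=u^TAd/\theta$.

Let $x\in\Omega\cap\mathcal B(0,r)$, with $r\le\beta_{\max}$. Then $\|F(x)+u\|\le C(r+\delta)$. We take $r$ and $\delta$ small enough that $1/2\le\|F(x)\|\le2$. A trial point from $x$ lies in $\mathcal B(0,3\beta_{\max})$ and has the form
$$z=x-tF(x)-\xi h,\qquad |t|\le\lambda\beta_{\max},\qquad 0\le\xi\le|t|\,|h^TF(x)|.$$
We have $w^TF(x)=w^T(F(x)+u)$ and $|h^TF(x)|\le\theta+C(r+\delta)$. Therefore
$$\Phi(z)-\Phi(x)\ge-t\,w^TF(x)-\xi\,w^Th-\delta\|z-x\|\ge-|t|\big(\max\{u^TAd,0\}+C(r+\delta)\big).$$
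By (13), we can choose $\alpha_1,\alpha_2$ with $\beta_{\max}\max\{u^TAd,0\}<\alpha_1<\alpha_2<\alpha$. Fix $r$ so small that, for all $\delta\le r$ and all such $x$ and $z$,
$$\Phi(z)\ge\Phi(x)-\alpha_1\lambda,\qquad\alpha\|F(x)\|\ge\alpha_2.$$

Suppose that $x_0,\dots,x_{l-1}\in\mathcal B(0,r)$, and let $\Lambda=\sum_{k<l}\lambda_k$. Summing the bound on $\Phi$ and the inequalities (4), we get
$$\Phi(x_0)-\alpha_1\Lambda\le\Phi(x_l)\le\|F_l\|\le\|F_0\|+2\delta-\alpha_2\Lambda.$$
Both $\Phi(x_0)$ and $\|F_0\|$ are within $C\delta$ of $1$. Hence $\Lambda\le C\delta$, with $C$ independent of $l$. By (5), $\|x_l\|\le\delta+2\beta_{\max}\Lambda$, which is at most $r$ if $\delta$ is small. By induction all iterates stay in $\mathcal B(0,r)$, where $\|F\|\ge1/2$. □

The proof uses only (4) and $|\beta_k|\le\beta_{\max}$. The lemma therefore applies to any safeguarded steplength rule, including those of [12].

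Our first application is a converse to Corollary 3.3.

**Theorem 4.2** *Let $F$ be continuously differentiable near a zero $\bar x$. Suppose that $A=J(\bar x)$ is symmetric positive definite with $\Delta(A)\ge4$. There is a half-space $\Omega$, with $\bar x$ on its boundary, having the following property. For all $\alpha,\sigma,\beta_0,\beta_{\min},\beta_{\max}$ there is $\delta>0$ such that, if $\eta\le\delta$, every neighbourhood of $\bar x$ contains a nonempty open set of starting points for which $\inf_k\|F_k\|>0$.*

**Proof.** By scaling, let $\mu_n=s=1/\mu_1$ and $m=s+1/s$. Let $\mu$ be an eigenvalue attaining the maximum in (2). By (11),
$$m-\mu-1/\mu=\Delta(A)\ge4,$$
so $\mu_1<\mu<\mu_n$. Take orthonormal eigenvectors $v_1,v,v_n$ for these three eigenvalues. For $p\in[0,1]$, define
$$d=\sqrt{ps}\;v_1+\frac{1}{\sqrt\mu}\,v+\sqrt{\frac{1-p}{s}}\;v_n,\qquad \nu=-\sqrt{\frac ps}\;v_1+\sqrt\mu\;v-\sqrt{(1-p)s}\;v_n,$$
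and set $u=d+\nu$ and $\ell=p/s+(1-p)s$. Direct computation gives $d^T\nu=0$ and $d^TAd=\nu^TA^{-1}\nu=2$, and then
$$u^TAd=2+\mu-\ell,\qquad\nu^TA^{-1}u=2+\frac1\mu-m+\ell.$$
The number $m-2-1/\mu$ is at least $2+\mu$ and less than $s$, so it lies in $[1/s,s]$. Choose $p$ so that $\ell$ equals this number. Then
$$\nu^TA^{-1}u=0,\qquad u^TAd=4-\Delta(A)\le0.$$

Let $\Omega=\{x:\nu^T(x-\bar x)\le0\}$ and $F^0(x)=A(x-\bar x)$. For every $\epsilon>0$, the point $x^\dagger=\bar x-\epsilon A^{-1}u$ lies on the boundary of $\Omega$, and $F^0(x^\dagger)=-\epsilon u$. Condition (13) holds with $h=\nu$, and the number $\delta$ of Lemma 4.1 does not depend on $\epsilon$.

As $\epsilon\to0$, the remainder $R=F-F^0$ satisfies $\|R(x^\dagger)\|=o(\epsilon)$. Its Lipschitz constant on $\mathcal B(x^\dagger,3\beta_{\max}\epsilon\|u\|)$ tends to zero. For small $\epsilon$, the lemma thus applies with $K=0$ to every $x_0\in\Omega\cap\mathcal B(x^\dagger,\delta\epsilon\|u\|)$. □

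Theorem 4.2 requires $\eta$ to be small, whereas the published $\eta_k$ are initially large. We now show that no summable sequence raises the critical condition number.

The idea is to split the middle eigenvalue into two close ones. The iterates then follow the classical zigzag of steepest descent [1] for as many steps as we wish. They meet the boundary only when the remaining $\eta_k$ are small.

**Theorem 4.3** *Let $\kappa\ge17+12\sqrt2$, $\alpha<1/2$ and $\beta_{\min}<\beta_0<\beta_{\max}$. Let $\sigma$ and the summable sequence $\{\eta_k\}$ be arbitrary. There exist a symmetric positive definite $A\in\mathbb R^{4\times4}$ with condition number $\kappa$, and a half-space $\Omega$ with the origin in its interior, such that Algorithm 2.1 applied to $F(x)=Ax$ gives $\inf_k\|F_k\|>0$ from a nonempty open set of starting points.*

**Proof.** By scaling, let $\beta_0=1$. Set $s=\sqrt\kappa$ and $a=\sqrt s-1/\sqrt s$, so that $a\ge2$. Define
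$$A_\epsilon=\operatorname{diag}(1/s,\ s,\ 1-\epsilon,\ 1+\epsilon),$$
$$d=(s^{1/2},s^{-1/2},1,1)^T,\qquad\nu=(-s^{-1/2},-s^{1/2},1,1)^T,\qquad u=d+\nu=(a,-a,2,2)^T,$$
and $x^\dagger=-A_0^{-1}u$. Then
$$d^T\nu=0,\qquad u^TA_0d=4-a^2\le0,\qquad\nu^Tx^\dagger=a^2-4\ge0.$$
Thus (13) holds for $A_0$, $u$ and the normal $\nu$. By continuity it also holds for the normal $h=\nu-(0,0,0,\zeta)^T$, for some small $\zeta\in(0,1)$.

Let $\Omega=\{x:h^T(x-x^\dagger)\le0\}$. Since $h^Tx^\dagger=a^2-4+2\zeta>0$, the origin is interior. Take $\delta$ from Lemma 4.1 with $F^0(x)=A_0x$, and fix $K\ge1$ with $\sum_{k\ge K}\eta_k\le\delta$. We apply the algorithm to
$$F(x)=A_\epsilon x,\qquad x_0=(I-A_\epsilon)^{-K}x^\dagger,$$
and let $\epsilon\downarrow0$ with $K$ fixed.

We claim that, for $k=0,\dots,K-1$,
$$\beta_k=1+o(\epsilon),\qquad x_k=(I+D_k)(I-A_\epsilon)^{k-K}x^\dagger, \tag{14}$$
where $D_k$ is diagonal and tends to zero. First observe that any vector of the form given for $x_k$, with $k<K$, has bounded first and second components and satisfies
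$$\epsilon^{K-k}x_k\to-2\,(0,0,1,(-1)^{K-k})^T. \tag{15}$$
The inner product of this limit with $h$ is at most $-2\zeta$. Such a vector is therefore interior to $\Omega$ for small $\epsilon$. In particular $x_0$ is feasible, and (14) holds for $k=0$.

Assume (14) for some $k<K$. For small $\epsilon$, all diagonal entries of $I-A_\epsilon$ have modulus at least $\epsilon$. Hence
$$I-\beta_kA_\epsilon=(I+o(1))(I-A_\epsilon),$$
with diagonal factors. So $z=x_k-\beta_kF_k$ has the form in (14) with index $k+1$. If $k<K-1$, then $z$ is interior. If $k=K-1$, then $z\to x^\dagger$, and so $P(z)\to x^\dagger$.

In both cases $\|F(P(z))\|=O(\epsilon)\|F_k\|$. Since $\alpha<1/2$, the first trial point satisfies (3) strictly, and $x_{k+1}=P(z)$.

If $k<K-1$, the step is parallel to $F_k$, and (15) gives
$$b_k-1=\frac{F_k^T(A_\epsilon-I)F_k}{\|F_k\|^2}=\epsilon\,\frac{(F_k)_4^2-(F_k)_3^2}{\|F_k\|^2}+O(\epsilon^2)=o(\epsilon).$$
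The safeguards are then inactive, and $\beta_{k+1}=1/b_k=1+o(\epsilon)$. This proves (14) and shows that $x_K\to x^\dagger$.

Fix $\epsilon$ so small that $\|x_K-x^\dagger\|<\delta\|u\|$ and that $R(x)=(A_\epsilon-A_0)x$ meets the requirements of Lemma 4.1. The lemma gives $\|F_k\|\ge\|u\|/2$ for $k\ge K$, and the earlier residuals are nonzero. All decisions in the first $K$ iterations were made by strict inequalities. Hence $x_K$ depends continuously on the starting point near $x_0$, and the conclusion holds on an open set. Finally, $A_\epsilon$ has condition number $s^2=\kappa$. □

After an orthogonal change of variables, the constraint in Theorem 4.3 is a bound on one variable.

The theorem also covers the published $\eta_k$, which depend on $F_0$. Indeed, the proof uses $\{\eta_k\}$ only through an upper bound on its tail. We may carry it out for the bound $101\cdot0.99^k$, and then shrink $\Omega$ and the starting points by a common factor until $\|F_0\|<1$. This is a statement about exact convergence: for such a slowly decaying sequence, the level at which our example stagnates is far below practical tolerances.

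We end this section with the nonlinear threshold. Theorem 3.4 holds for all safeguards once $\alpha$ is small enough. In that generality its constant cannot be improved, even for smooth maps with symmetric Jacobian.

**Theorem 4.4** *Let $1/\sqrt2<\rho<1$. There exist a smooth $F:\mathbb R^2\to\mathbb R^2$ with symmetric Jacobian and $\|J(x)-I\|\le\rho$ for all $x$, a half-plane $\Omega$ with the zero of $F$ in its interior, and $\hat\beta>0$, with the following property. If $\beta_{\max}\le\hat\beta$, then for every $\alpha$ and all sufficiently small $\eta$, one has $\inf_k\|F_k\|>0$ from a nonempty open set of starting points.*

**Proof.** Choose $t\in(1/2,\rho/\sqrt2)$ and set
$$A=\begin{pmatrix}1-t&-t\\-t&1+t\end{pmatrix},\qquad G=\begin{pmatrix}1-t&t\\t&1+t\end{pmatrix},\qquad u=\begin{pmatrix}1\\1\end{pmatrix},\qquad h=\begin{pmatrix}0\\1\end{pmatrix}.$$
Then $\|A-I\|=\|G-I\|=\sqrt2\,t<\rho$.

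Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\chi(x)=\psi(\epsilon\log\|x\|)$, with $\chi(0)=1$. Let $F$ be the gradient of
$$-u^Tx+\tfrac12x^TGx+\tfrac12\chi(x)\,x^T(A-G)x.$$
Since $\|x\|\|\nabla\chi\|+\|x\|^2\|\nabla^2\chi\|=O(\epsilon)$ uniformly in $x$, we have $J=\chi A+(1-\chi)G+O(\epsilon)$. Fix $\epsilon$ so small that $\|J-I\|\le\rho$ everywhere.

For $\|x\|\ge1$ we have $F(x)=Gx-u$. Hence the zero of $F$ is
$$\bar x=G^{-1}u=\frac{(1,\ 1-2t)^T}{1-2t^2},$$
which is interior to $\Omega=\{x:h^Tx\le0\}$.

For $\|x\|\le\exp(-1/\epsilon)$ we have $F(x)=Ax-u$. With $x^\dagger=0$ and $d=(1,0)^T$, we find $u^TAd=1-2t<0$. Lemma 4.1 therefore applies with $K=0$ as soon as $3\sqrt2\,\beta_{\max}\le\exp(-1/\epsilon)$. □

## 5 A modified linesearch

In the examples above, $\|F\|$ grows because its blocked part grows. This suggests leaving that part out of the merit function. Define
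$$r(x)=\min_{\nu\in N(x)}\|F(x)+\nu\|.$$
For gradient maps this is the norm of the projected gradient [5]. It equals $\|F(x)\|$ in the interior of $\Omega$. On a box it costs no more than $\|F(x)\|$: one omits the positive components of $F$ at active lower bounds and the negative components at active upper bounds.

The decrease of $r$ used below is a known principle. See [4] for monotone flows and [16] for proximal gradient steps. We include the short argument because it shows that the thresholds are due to the merit function alone.

**Theorem 5.1** *Let $F$ be $L$-Lipschitz on $\Omega$, and suppose that, for some $\mu>0$,*
$$(F(x)-F(z))^T(x-z)\ge\mu\|x-z\|^2\qquad\text{for all }x,z\in\Omega.$$
*Replace $\|F(\cdot)\|$ by $r(\cdot)$ in Steps 1 and 2 of Algorithm 2.1. Then $\{x_k\}$ converges R-linearly to $\bar x$ from every $x_0\in\Omega$ in each of the following cases:*

*(i) $\alpha<\mu\underline\beta$;*

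*(ii) $\alpha\in(0,1)$ is arbitrary, and $\lambda$ is replaced by $\lambda^2$ on the right-hand sides of (3) and (4), as in [14].*

**Proof.** We use the notation of §3.1. Let $\nu_0\in N(x)$ attain the minimum defining $r(x)$. Then $\nu_0^Td\le0$ and $\nu_0^Te\le0$. Using (7) and strong monotonicity, we obtain
$$\|d\|^2\le u^Td\le(u-\nu_0)^Td,\qquad\mu\|e\|^2\le u^Te\le(u-\nu_0)^Te.$$
Hence $\|d\|\le r(x)$ and $\mu\|x-\bar x\|\le r(x)$.

Since $\nu\in N(x^\tau)$, we also have $r(x^\tau)\le\|F(x^\tau)+\nu\|=\|d-\tau y\|$. As $d^Ty\ge\mu\|d\|^2$ and $\|y\|\le L\|d\|$, it follows that
$$r(x^\tau)\le\big(1-\mu\tau+\tfrac12L^2\tau^2\big)\,r(x).$$
This is (9) for the merit function $r$, with $\gamma=\mu$ and no restriction on $\tau$.

In case (i), the rest of the proof of Lemma 3.1 applies unchanged. In case (ii), $\lambda^2\le\tau^2/\beta_{\min}^2$, so the modified test (4) is passed whenever
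$$\tau\le\frac{\mu}{L^2/2+\alpha/\beta_{\min}^2}.$$
Thus $\lambda_k$ is again bounded away from zero. In both cases $r(x_k)$, and hence $\|x_k-\bar x\|$, tends to zero R-linearly. □

When $\beta_{\max}\ge1/L$, condition (i) reads $L/\mu<1/\alpha$. For symmetric positive definite linear systems this is the range of [13, Theorem 5.2], now without any hypothesis on the steps.

## 6 Conclusion

We have determined when active constraints can stop PAND-SR near a solution with symmetric positive definite Jacobian $A$. For small $\alpha$, convergence on every convex set containing the solution and for every admissible $\{\eta_k\}$ is equivalent to $\Delta(A)<4$. For linear systems the critical condition number is $17+12\sqrt2$, and no summable nonmonotonicity sequence raises it. Measuring only the unblocked part of the residual removes the obstruction for strongly monotone Lipschitz systems.

For the global convergence of nonlinear systems with symmetric positive definite Jacobians, the constant $3+2\sqrt2$ is sharp only when small values of $\beta_{\max}$ are admitted. If the safeguards are inactive, long trial steps may jump over the obstruction of Theorem 4.4. In that case our results place the threshold, for small $\alpha$, between $3+2\sqrt2$ and $17+12\sqrt2$, and we have not determined it. The numerical behaviour of the modified linesearch also remains to be tested.
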